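# Federated Matrix Factorization with an Inverse-Square Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Matrix factorization (MF) predicts missing ratings from low-dimensional user and item embeddings. Li, Ding, Zhang, Li and Zhou proved that federated MF reduces the squared gradient norm to $O(T^{-1/2})$ in $T$ synchronizations. The best later guarantee we know for arbitrary data is $O(T^{-1})$. This paper obtains $O(T^{-2})$ for clipped embeddings, with no assumption on the observation pattern or on the partition of the data. The output also has loss within $O(T^{-1/2})$ of the global optimum.

We first give a paradigm in which every iteration either lowers the loss or improves the server's model of the data. We then instantiate it twice. In *vertical* federated learning, the bound depends on the matrix only through its density and rating range. In *horizontal* federated learning, user embeddings stay local, and the rate survives per-user differential privacy when the parties are large enough. Both algorithms use unrestricted computation. A polynomial-time vertical variant attains $O(D/T^{3/2})$, where $D$ is the initial loss gap, and no deterministic gradient-based algorithm can improve the exponent in this bound.

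## 1 INTRODUCTION

In federated learning (FL), several parties train one model while their data remain where they were collected. Communication is usually the scarce resource, so algorithms are compared by the accuracy they reach in $T$ synchronizations.

Li et al. [15] proposed the framework FMF for federated matrix factorization. Their Theorem 2, in the form proved in their appendix, bounds the average squared gradient norm by $O(\sqrt{D(1+c)/T})$, where $c\le1$ depends on the partition. It assumes a smooth loss and bounded gradients. Later analyses improve the rate to $O(1/T)$. This paper goes further by using a special property of MF: the loss is a known linear function of the unknown data, so the server can learn the loss while optimizing it.

### 1.1 Coordination and Trust Models

There are $n$ users, $m$ items, $s$ parties and a server. Embeddings have dimension $p$. A *synchronization* consists of one message to each party and one reply. We consider the three settings of [15].

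**Vertical FL (VFL).** Party $k$ holds $m_k$ columns of the rating matrix. In Section 4, the server sends user and item embeddings, and the party returns its gradient with respect to both. A message has $(n+m_k)p$ numbers, at most twice as many as in FMF when $m_k\le n$. FMF does not upload the item block, although its private VFL version perturbs both blocks and publishes both embeddings. Transposing Section 5 gives a VFL algorithm that keeps item embeddings local.

**Horizontal FL (HFL).** Party $k$ holds $n_k$ rows. As in FMF, user embeddings are never uploaded, and messages have $O(mp)$ numbers. In the private version, everything a party sends is differentially private.

**Local FL (LFL).** Each party is a single user. Under secure aggregation, the server sees only sums of replies.

### 1.2 Our Contributions

Let $R$ be the rating range and $\tau$ the fraction of observed entries. We measure stationarity by a residual $\mathcal G$ that dominates the gradient norm at interior points (Section 3.1).

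- In VFL, we obtain $\mathcal G^2=O(R^3/(\tau T^2))$ and excess loss $O(R^2/\sqrt{\tau pT})$ (Theorem 1). The hidden constants are absolute.
- A deterministic polynomial-time variant has rate $O(D/T^{3/2})$ (Theorem 2). We prove a matching lower bound for deterministic algorithms (Theorem 3).
- In HFL, we obtain the rate $O(T^{-2})$ with constants independent of $n$ and $s$ (Theorem 4). Large parties can keep this rate under per-user privacy (Theorem 5).

These are results about communication. Parties use all their local ratings rather than mini-batches, and the $T^{-2}$ algorithms solve nonconvex subproblems globally. For LFL under secure aggregation, we fall short of $T^{-2}$ (Section 6).

### 1.3 Related Work

Existing guarantees for federated MF fall into two classes. The first allows arbitrary data and reaches $O(1/T)$ in the squared residual. It includes gradient sharing [21], linearized ADMM [13], and general methods with shared and personal variables [7]. The second gives linear convergence for incoherent low-rank matrices with randomly sampled entries [1]. Our results belong to the first class.

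For general unconstrained problems with higher-order smoothness, gradient queries give $\tilde O(T^{-6/5})$ [5], and this is optimal up to logarithms for deterministic dimension-free methods [24]. Allowing dependence on the dimension or on the Hessian spectrum gives rates up to $\tilde O(T^{-4/3})$ [2, 14, 16]. With constraints, deterministic methods cannot beat $1/T$ in general, even on quadratics [11]. MF escapes this barrier because its coefficient matrices are bounded in Frobenius norm.

Several ingredients of our algorithms come from earlier work.

1. Proximal steps on a corrected proxy loss appear in [19, 22], where the proxy is given.
2. Learning the model online appears in [8, 14]. Our VFL update is of Broyden's type [3].
3. Low-rank approximation is used for dense global optimization in [9] and for acceleration in [16].
4. Our HFL model uses private multiplicative weights [12, 20]. Synthetic surrogates are used in FL in [23].
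5. Shrinking the initial gap before seeking a stationary point is the warm-start idea of [17].

Our lower bound uses a chain and a resisting oracle, as in [6, 11]. The additional difficulty is to realize the chain by a bounded rating matrix with row-wise constraints.

## 2 BACKGROUND

### 2.1 Matrix Factorization

Ratings $X_{ij}\in[0,R]$ are observed on a nonempty set $\Omega$, and $\tau=|\Omega|/(nm)$. For $W=(U,V)$ with rows $u_i,v_j\in\mathbb R^p$, the loss is

$$\mathcal L(W)=\frac1{|\Omega|}\sum_{(i,j)\in\Omega}\big(X_{ij}-\langle u_i,v_j\rangle\big)^2 .$$

Each row is restricted to a known nonempty compact convex subset of the ball of radius $\sqrt R$. Let $\mathcal W$ be the product of these sets and $\mathcal L^*=\min_{\mathcal W}\mathcal L$. The *embedding clipping* of [15] uses the set $\{u\ge0:\|u\|^2\le R\}$ for every row. We write $D$ for an upper bound on the initial value of $\mathcal L-\mathcal L^*$.

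### 2.2 Low-Rank Approximation

**Proposition 1** ([10, Corollary 10.9]). *Let $A\in\mathbb R^{n\times m}$ and $r\ge4$. Let $G$ be an $m\times2r$ standard Gaussian matrix and $\Pi$ the orthogonal projector onto the range of $AG$. With probability at least $1-6e^{-r}$, we have $\|A-\Pi A\|_2\le37\|A\|_F/\sqrt r$.*

This is the cited bound with target rank and oversampling both $r$, combined with $\sigma_{r+1}(A)\le\|A\|_F/\sqrt r$. If $2r>\min(n,m)$, the error is almost surely zero.

### 2.3 Differential Privacy

A mechanism is *per-user $(\epsilon,\delta)$-differentially private* (DP) if replacing one row of its input changes the probability $P$ of any event to at most $e^\epsilon P+\delta$. This implies the per-user notion of [15].

**Proposition 2** ([4, 18]). *Let $0<\epsilon\le1$, $0<\delta\le1/2$ and $\epsilon_0=\epsilon/(3\sqrt{T\ln(1/\delta)})$. Suppose each of $T$ adaptive releases is either an $\epsilon_0$-DP exponential mechanism, or a vector of $\ell_2$-sensitivity $\Delta$ plus Gaussian noise of standard deviation $\Delta/\epsilon_0$ per coordinate. Then the sequence is $(\epsilon,\delta)$-DP.*

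*With $N$ options and scores of sensitivity $\Delta$, the exponential mechanism comes within $2\Delta\ln(N/\varphi)/\epsilon_0$ of the best score with probability at least $1-\varphi$.*

## 3 FEDERATED MATRIX FACTORIZATION WITH A LEARNED MODEL

### 3.1 Problem Formulation

The loss is an average, so its Euclidean gradient can be small merely because $n$ and $m$ are large. We therefore use the norms

$$|U|^2=\|U\|_F^2/n,\qquad |V|^2=\|V\|_F^2/m,\qquad |W|^2=|U|^2+|V|^2 .$$

For a differentiable $f$, let $\mathrm{res}_f(W)$ be the distance from $-\nabla f(W)$ to the normal cone of $\mathcal W$ at $W$. Both the gradient and the distance are taken in this geometry. The residual vanishes at minimizers and satisfies $\mathrm{res}_{f+g}\le\mathrm{res}_f+|\nabla g|$.

Our measure is $\mathcal G=\mathrm{res}_{\mathcal L}$. In terms of ordinary partial derivatives and the normal cones $N_i,N'_j$ of the rows,

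$$\mathcal G^2=n\sum_i\mathrm{dist}(-\partial_{u_i}\mathcal L,N_i)^2+m\sum_j\mathrm{dist}(-\partial_{v_j}\mathcal L,N'_j)^2 .$$

Thus $\mathcal G^2$ is at least $\min(n,m)$ times the squared Euclidean KKT residual. At interior points, the latter is the squared gradient norm studied in [15].

Algorithms and proofs are written for $R=1$. Dividing ratings by $R$ and embeddings by $\sqrt R$ divides $\mathcal L$ by $R^2$ and $\mathcal G^2$ by $R^3$, which gives the general statements.

### 3.2 Common Paradigm

The paradigm, called ModelMF, has three stages.

- **[Stage 1]: initialization.** The server builds a coarse model of the loss and starts from a global minimizer of that model.
- **[Stage 2]: cooperative learning.** In each of $K$ iterations, the server proposes a candidate by a proximal step of weight $\kappa$ on a model. It then tests the model against the parties' replies. If the test passes, the candidate is *accepted*. Otherwise it is *rejected*, the embeddings stay unchanged, and the model is corrected.
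- **[Stage 3]: output.** The output $\widehat W$ is a uniformly random accepted candidate. Expectations in the theorems refer to this choice.

**Lemma 1.** *Let $\zeta\ge0$. Suppose that at most $K/2$ candidates are rejected. Suppose also that whenever $W'$ is accepted from the state $W$, the next state has loss at most $\mathcal L(W')$, and some $\rho\ge0$ satisfies*

$$\mathcal L(W')\le\mathcal L(W)-\tfrac\kappa4\rho^2+\zeta\rho,\qquad \mathcal G(W')\le3\kappa\rho+\zeta. \tag{1}$$

*Then*

$$\mathbb E\,\mathcal G(\widehat W)^2\le\frac{288\kappa D}{K}+290\zeta^2,\qquad \mathcal L(\widehat W)-\mathcal L^*\le D+\frac{K\zeta^2}{\kappa}.$$

The weight $\kappa$ takes the place of the smoothness constant in the usual $1/T$ bound. We will make both $\kappa$ and $D$ of order $T^{-1/2}$, which gives the rate $T^{-2}$.

## 4 VFL MATRIX FACTORIZATION

In this section, one synchronization is one *gradient query*. The server chooses any $(U,V)$, feasible or not, and obtains the gradient of $\mathcal L$ by adding the parties' contributions.

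### 4.1 MF in VFL: VFL-ModelMF

*4.1.1 A bilinear form of the loss.* Let $M$ be the indicator matrix of $\Omega$, and let $Y$ be the rating matrix with missing entries set to zero. Put

$$A_1=-\frac{2\sqrt{nm}}{|\Omega|}Y,\qquad A_2=\frac{4\sqrt{nm}}{|\Omega|}M .$$

Let $P_1(U)=U/\sqrt n$, and let $P_2(U)$ have rows $(u_i\otimes u_i)/(2\sqrt n)$. Define $P_a(V)$ in the same way, with $m$ in place of $n$. Expanding the square gives

$$\mathcal L(W)=\text{const}+\sum_{a=1}^2\langle P_a(U),A_aP_a(V)\rangle_F,\qquad \|A_1\|_F^2\le\frac4\tau,\quad\|A_2\|_F^2=\frac{16}\tau. \tag{2}$$

The server's model is a pair $\hat A_1,\hat A_2$, with errors $E_a=A_a-\hat A_a$. All products with $A_a$ used below can be obtained from gradient queries (Lemma 2).

*4.1.2 Initialization.* For each $a$, the server computes $\hat A_a=\Pi A_a$ as in Proposition 1. It starts from a minimizer over $\mathcal W$ of $\sum_a\langle P_a(U),\hat A_aP_a(V)\rangle_F$.

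*4.1.3 Cooperative learning.* At the state $W$, the server knows $A_aP_a(V)$ and $A_a^\top P_a(U)$. For $W'=(U',V')$, write

$$\Delta_a=P_a(U')-P_a(U),\qquad\Gamma_a=P_a(V')-P_a(V),\qquad\rho=|W'-W|,$$

$$\psi(W')=\sum_a\Big[\langle\Delta_a,A_aP_a(V)\rangle_F+\langle A_a^\top P_a(U),\Gamma_a\rangle_F+\langle\Delta_a,\hat A_a\Gamma_a\rangle_F\Big]+\frac\kappa2\rho^2 .$$

An iteration has three steps.

1. *Propose.* Find $W'\in\mathcal W$ with $\psi(W')\le0$ and $\mathrm{res}_\psi(W')\le\zeta$. A minimizer of $\psi$ always qualifies.
2. *Test.* Obtain $A_aP_a(V')$ and $A_a^\top P_a(U')$, and hence the four matrices $E_a\Gamma_a$ and $E_a^\top\Delta_a$. If each has Frobenius norm at most $\kappa\rho/8$, accept and move to $W'$.
3. *Correct.* Otherwise pick one violation. For $E_a\Gamma_a$, add $(E_a\Gamma_a)\Gamma_a^\top/\rho^2$ to $\hat A_a$. For $E_a^\top\Delta_a$, add $\Delta_a(E_a^\top\Delta_a)^\top/\rho^2$.

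### 4.2 Analysis of Convergence

Assume $T\ge160p$, and set $K=\lfloor T/(4p+4)\rfloor-1$.

**Theorem 1 (VFL convergence).** *Take $r=p\lfloor T/40\rfloor$, $\kappa=1200/\sqrt{\tau r}$ and $\zeta=0$. For every rating matrix and every vertical partition, VFL-ModelMF uses at most $T$ synchronizations. With probability at least $1-12e^{-r}$ over Stage 1,*

$$\mathbb E\,\mathcal G(\widehat W)^2=O\!\left(\frac{R^3}{\tau T^2}\right),\qquad\mathcal L(\widehat W)-\mathcal L^*=O\!\left(\frac{R^2}{\sqrt{\tau pT}}\right).$$

For comparison, projected gradient descent gives $\mathcal G^2=O(RD/T)$ when the ratings are spread evenly over rows and columns. For $D$ of order $R^2$, Theorem 1 is stronger once $T\gg1/\tau$, however large the matrix is.

Global minimization can be avoided at the price of a slower rate.

**Theorem 2 (Polynomial time).** *Skip Stage 1. Start from any feasible point with $\hat A_a=0$ and $\kappa=51/\sqrt{\tau K}$, and return the accepted candidate with the smallest residual. This deterministic algorithm uses at most $T$ synchronizations and satisfies*

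$$\mathcal G(\widehat W)^2=O\!\left(\frac{p^{3/2}RD}{\sqrt\tau\,T^{3/2}}+R^3\zeta^2\right).$$

*For $\zeta>0$, it needs $\mathrm{poly}(n,m,p,T,1/\zeta)$ arithmetic operations and projections onto $\mathcal W$.*

**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. For every $T\ge1$, there are a feasible set with $p=2$ and $R=1$, a starting point, and a number $D>0$ such that every deterministic algorithm making $T$ gradient queries and returning a feasible $\widehat W$ has*

$$\mathcal G(\widehat W)^2\ge cD/T^{3/2}$$

*on some fully observed rating matrix with initial gap at most $D$.*

The row sets in this construction are points and segments, and $D$ is polynomially small in $T$. It shows that the exponent in Theorem 2 is optimal among deterministic bounds linear in $D$. It does not show that Theorem 1 is optimal.

## 5 HFL MATRIX FACTORIZATION

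In HFL, the server should not hold a model row for each user. It models the distribution of the rows instead.

Assume that all users have the same constraint set $\mathcal U$, and let $\mathcal V$ be the feasible set for $V$. Let $\theta\le m$ be a public bound on the number of ratings per user, such as the trimming threshold of [15]. Put $\chi=\theta/(\tau m)$, the ratio of this bound to the average number of ratings per user.

Suppose that ratings lie on a public scale of $\Lambda$ values. Real ratings can be rounded to $\Lambda=T$ values without affecting Theorem 4 (Appendix D.2). Let $\mathcal X$ be the set of possible rows, so that

$$H:=\ln|\mathcal X|\le\theta\ln(m\Lambda+1).$$

### 5.1 MF in HFL: HFL-ModelMF

Let $\mu$ and $\mu_k$ be the empirical distributions of all rows and of party $k$'s rows. For $x\in\mathcal X$, define

$$\ell_x(u,V)=\frac1m\sum_{j:\,x_j\text{ observed}}(x_j-\langle u,v_j\rangle)^2 ,$$

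and let $g_x(u,V)$ be its gradient in $V$. The average of $\ell_x$ over the users is $\tau\mathcal L$. To *tilt* a distribution $\nu$ on $\mathcal X$ by a function $q$ means to replace it by the distribution proportional to $\nu(x)e^{q(x)}$. Set

$$K=\lfloor T/3\rfloor,\qquad\alpha=\sqrt{H/K},\qquad\gamma=111\alpha,\qquad\kappa=6\gamma,\qquad\zeta=\frac1{\sqrt m\,T}.$$

The tolerances below leave room for privacy noise.

*5.1.1 Initialization.* Let $f_x(V)=\frac m{4\theta}\min_{u\in\mathcal U}\ell_x(u,V)\in[0,1]$. Each party $k$ starts with the uniform distribution $\nu_k$ and repeats the following $K$ times. It uploads a pair $(V,\sigma)\in\mathcal V\times\{\pm1\}$ that maximizes

$$\sigma\big(\mathbb E_{\mu_k}f_x(V)-\mathbb E_{\nu_k}f_x(V)\big)$$

to within $\alpha$. The party and the server then both tilt $\nu_k$ by $\alpha\sigma f_x(V)$.

Let $\bar\nu_k$ be the average of the $K$ distributions used in these selections. The server starts from a minimizer of $\sum_k\frac{n_k}n\mathbb E_{\bar\nu_k}f_x(V)$ over $\mathcal V$.

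*5.1.2 Cooperative learning.* The server keeps $V$ and a distribution $\nu$, initially uniform. A user with row $x$ has the embedding $u_x$, the least-norm minimizer of $\ell_x(\cdot,V)$ over $\mathcal U$. For a proposal $Z$, define

$$\Phi_x(Z)=\min_{u\in\mathcal U}\Big\{\ell_x(u,Z)+\frac\kappa2\|u-u_x\|^2\Big\},\qquad B_x(Z)=\Phi_x(Z)-\Phi_x(V)-\langle g_x(u_x,V),Z-V\rangle .$$

Let $u'_x$ be the unique minimizer defining $\Phi_x(Z)$, and let $e_x=\|u'_x-u_x\|$. The server can compute these quantities for every possible row without knowing which rows occur. An iteration takes two synchronizations.

1. *Propose.* The server broadcasts $V$. From the parties' sums it obtains $\tilde g$ within $\zeta$ of $g=\mathbb E_\mu g_x(u_x,V)$. It chooses $Z\in\mathcal V$ minimizing
$$\psi(Z)=\langle\tilde g,Z-V\rangle+\mathbb E_\nu B_x(Z)+\tfrac\kappa2|Z-V|^2 .$$
The candidate consists of $Z$ and the locally held embeddings $u'_x$.
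2. *Test.* The server broadcasts $Z$ and $\rho=(|Z-V|^2+\mathbb E_\nu e_x^2)^{1/2}$. From the parties' sums it obtains $\tilde Q$ within $\gamma/32$ of $\mathbb E_\mu Q_x$, where
$$Q_x=\Big(\frac{\gamma e_x^2}{\rho^2},\ \frac{B_x(Z)}{6\rho^2},\ \frac{\nabla B_x(Z)}{6\rho}\Big).$$
Such triples carry the product Hilbert norm. If $\|\tilde Q-\mathbb E_\nu Q_x\|\le3\gamma/32$, the server accepts and sets $V=Z$. If $\rho=0$, it accepts without testing.
3. *Correct.* Otherwise, let $w$ be the unit vector along $\tilde Q-\mathbb E_\nu Q_x$. The server tilts $\nu$ by $\frac\gamma{192}\langle w,Q_x\rangle$.

Every message has at most $mp+2$ numbers. The computation ranges over $\mathcal X$ and is exponential in general.

### 5.2 Analysis of Convergence and Privacy

**Theorem 4 (HFL convergence).** *Let $T\ge40000H$. For every horizontal partition, HFL-ModelMF uses at most $T$ synchronizations and satisfies*

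$$\mathbb E\,\mathcal G(\widehat W)^2=O\!\left(\frac{R^3\chi H}{\tau T^2}\right),\qquad\mathcal L(\widehat W)-\mathcal L^*=O\!\left(R^2\chi\sqrt{H/T}\right).$$

When $m\le n$, the first bound gives $O(R^3\chi^2\ln(m\Lambda+1)/T^2)$ in the Euclidean scaling of [15]. It improves on $\mathcal G^2=O(R^3/T)$ once $T\gg\chi H/\tau$, a threshold that does not grow with the number of users.

**Theorem 5 (Per-user privacy).** *Let $T\ge40000H$, $0<\epsilon\le1$ and $0<\delta,\varphi\le1/2$. Suppose that, for a sufficiently large absolute constant $C$,*

$$\min_kn_k\ge C\,mp\,T^{3/2}\ln(T/\varphi)\sqrt{\ln(1/\delta)}\,/\epsilon .$$

*Then HFL-ModelMF can be implemented so that each party's entire sequence of messages is per-user $(\epsilon,\delta)$-DP, and the bounds of Theorem 4 hold with probability at least $1-\varphi$.*

## 6 TO CROSS-DEVICE LEARNING

Theorem 4 formally includes $s=n$. However, Stage 1 reads each party's messages separately, which is unsuitable when a party is one person. Stage 2 needs only sums and gives the following weaker guarantee.

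**Corollary 1.** *For $T\ge40000H$, HFL-ModelMF with exact sums and without Stage 1 satisfies $\mathbb E\,\mathcal G(\widehat W)^2=O\big(R\sqrt H\,D/(\tau T^{3/2})\big)$ from any feasible start.*

## 7 CONCLUSION

Learning a model of the data improves the convergence rate of federated MF to $O(T^{-2})$ in the vertical and horizontal settings, and it yields nearly optimal loss as well. Three questions remain open: whether this rate is optimal, whether it can be reached in polynomial time, and whether it can be reached privately from aggregated messages alone.

## A PROOF OF LEMMA 1

Let $K'\ge K/2$ be the number of accepted candidates. Since $\zeta\rho\le\kappa\rho^2/8+2\zeta^2/\kappa$, summing the first inequality of (1) over accepted iterations gives

$$\frac\kappa8\sum\rho^2\le D+\frac{2K'\zeta^2}\kappa .$$

The second inequality gives $\mathcal G^2\le18\kappa^2\rho^2+2\zeta^2$. The average of $\mathcal G^2$ is therefore at most $144\kappa D/K'+290\zeta^2$. Finally, $-\kappa\rho^2/4+\zeta\rho\le\zeta^2/\kappa$, so no iteration raises the loss by more than $\zeta^2/\kappa$. □

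## B PROOFS OF VFL CONVERGENCE

### B.1 Preliminaries

On the feasible set, $\|P_a\|_F\le1$. The derivative of $P_a$, as a map from $|\cdot|$ to the Frobenius norm, also has norm at most 1. For $a=2$, this holds because $\|u\otimes h+h\otimes u\|\le2\|h\|$ when $\|u\|\le1$. Consequently $\|\Delta_a\|_F,\|\Gamma_a\|_F\le\rho$. We need two lemmas.

**Lemma 2.** *The four matrices $A_aP_a(V)$ and $A_a^\top P_a(U)$ can be obtained from $2p+2$ queries. Multiplying an arbitrary $p$-column matrix by $A_1$ or $A_1^\top$ takes one query. Multiplying it by $A_2$ or $A_2^\top$ takes four.*

**Lemma 3.** *An accepted iteration satisfies (1). A rejected iteration decreases one $\|E_a\|_F^2$ by at least $\kappa^2/64$ and leaves the other unchanged.*

### B.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* To compute $\Pi A_a$, multiply $G$ by $A_a$, and then multiply an orthonormal basis of the resulting range by $A_a^\top$. By Lemma 2, Stage 1 takes at most $20r/p\le T/2$ queries. Stage 2 takes $(K+1)(2p+2)\le T/2$.

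By Proposition 1 and (2), with the stated probability both errors satisfy

$$\|E_a\|_2\le148/\sqrt{\tau r}\le\kappa/8 .$$

On this event, the model minimized in Stage 1 differs from the sum in (2) by at most $\kappa/4$ throughout $\mathcal W$. Its minimizer thus has gap at most $D=\kappa/2$.

Moreover, $\|E_a\Gamma_a\|_F$ and $\|E_a^\top\Delta_a\|_F$ are at most $\|E_a\|_2\,\rho$, so no candidate is rejected. Lemmas 1 and 3 give $\mathbb E\,\mathcal G^2\le144\kappa^2/K$ and excess loss at most $\kappa/2$. Since $r=\Theta(pT)$ and $K=\Theta(T/p)$, the theorem follows. □

*Proof of Theorem 2.* Initially $\sum_a\|E_a\|_F^2\le20/\tau$. By Lemma 3, there are at most $1280/(\tau\kappa^2)\le K/2$ rejections, so Lemma 1 gives the bound. The products obtained in the test determine the gradient at each candidate. Hence the server can select the smallest residual.

It remains to implement the proposal step. The errors never grow, so $\|\hat A_a\|_F\le2\|A_a\|_F\le8\sqrt{nm}$. Thus some $L=\mathrm{poly}(n,m)$ bounds both $|\psi|$ and the Lipschitz constant of $\nabla\psi$ on $\mathcal W$.

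Run projected gradient descent on $\psi$ from $W$ with step size $1/L$. A step of length $d$ lowers $\psi$ by at least $Ld^2/2$ and ends at a point with residual at most $2Ld$. A valid proposal is therefore found within $8L^2/\zeta^2+1$ steps. □

### B.3 Proof of Lemma 2

Row $i$ of $\frac{|\Omega|}2\partial_U\mathcal L(U,V)$ equals

$$\sum_jM_{ij}\langle u_i,v_j\rangle v_j-(YV)_i .$$

A query with $U=0$ gives $YV$. Subtracting this reply from the reply for $U=\mathbf 1e_l^\top$ gives the matrix $S_l(V)$ with rows $\sum_jM_{ij}v_{jl}v_j$. The matrices $S_1(V),\dots,S_p(V)$ determine $A_2P_2(V)$, so $p+1$ queries suffice on this side.

For any $Z\in\mathbb R^{m\times p}$, row $i$ of

$$\tfrac12\big[S_1(\mathbf 1e_1^\top+Z)-S_1(\mathbf 1e_1^\top-Z)\big]$$

is $\sum_jM_{ij}(z_j+z_{j1}e_1)$. This matrix is $MZ$ with its first column doubled, and it costs four queries. The transposed products are obtained symmetrically. □

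### B.4 Proof of Lemma 3

By (2),

$$\mathcal L(W')-\mathcal L(W)=\psi(W')-\frac\kappa2\rho^2+\sum_a\langle\Delta_a,E_a\Gamma_a\rangle_F .$$

On acceptance, the last sum is at most $\kappa\rho^2/4$, which gives the first part of (1). The gradient of that sum in $U'$ is $\sum_a(\mathrm dP_a(U'))^*(E_a\Gamma_a)$, of norm at most $\kappa\rho/4$. The same bound holds in $V'$. Hence $\mathcal G(W')\le\zeta+\kappa\rho+\kappa\rho/2$.

On rejection, $\rho>0$. Suppose $\|E\Gamma\|_F>\kappa\rho/8$, dropping the index $a$. Since $\|\Gamma\|_2\le\rho$,

$$\Big\|E-\frac{E\Gamma\Gamma^\top}{\rho^2}\Big\|_F^2=\|E\|_F^2-\frac{2\|E\Gamma\|_F^2}{\rho^2}+\frac{\|E\Gamma\Gamma^\top\|_F^2}{\rho^4}\le\|E\|_F^2-\frac{\kappa^2}{64}.$$

The other case follows by transposition. □

## C PROOF OF THE LOWER BOUND

### C.1 Preliminaries

The notation in this appendix is local to it. Inner products and squared norms of vectors are *averages* over coordinates. Set

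$$r=T+1,\quad b=750r,\quad\eta=\tfrac1{50},\quad\xi=\eta^2/5,\quad\alpha=\xi/r,\quad\lambda=\tfrac12r^{-1/4}.$$

Call $a_1,\dots,a_{r+1}\in[-1,1]^b$ and $w_1,\dots,w_r\in[-\eta,1]^b$ *admissible* if:

- the $a_t$ are pairwise orthogonal and $\|a_t\|^2=1/2$;
- each $w_t$ has mean zero, and at least a fraction $3\eta/4$ of its entries equal 1.

Every embedding has first coordinate $1/\sqrt2$. The second coordinates are as follows.

- There are $r$ blocks of $b$ *free users*, with coordinates $\alpha x_{t,i}$, where $x_{t,i}\in[0,1]$.
- There are $rb$ *fixed users*, with coordinate $\lambda$.
- There are $b$ *free items*, with coordinates $\alpha y_j$, where $|y_j|\le\sqrt r$.
- There are $b$ *fixed items*, with coordinate $\alpha$.

Each rating is $1/2$ plus the corresponding entry of this table.

| | free item $j$ | fixed item |
|---|---|---|
| free user $(t,i)$ | $w_{t,i}(a_{t,j}+a_{t+1,j})/4$ | $-\eta/(32\sqrt r)$ |
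| fixed user | $\lambda\alpha\eta\,a_{1,j}/\sqrt r$ | $0$ |

All ratings lie in $[0,1]$, and all embeddings lie in the unit ball. Put $\sigma_t=\langle w_t,x_t\rangle$ for $1\le t\le r$, together with $\sigma_0=\eta$ and $\sigma_{r+1}=0$. Let $\bar x$ be the mean of all $x_{t,i}$, and define

$$z=\sum_{t=1}^{r+1}(\sigma_{t-1}+\sigma_t)a_t,\qquad J(x,y)=\frac12\|y\|^2-\frac{\langle z,y\rangle}{\sqrt r}+\frac\eta8\bar x .$$

Each cell of the table covers a quarter of the ratings. Expanding the squares gives

$$\mathcal L=\text{const}+\frac{\alpha^2}{8\sqrt r}\tilde J,\qquad\tilde J=J+2\sqrt r\,\alpha^2\|x\|^2(1+\|y\|^2). \tag{3}$$

Fixed rows have zero residual, and half of the rows on each side are free. With residuals in $(x,y)$ taken in the averaged inner products, it follows that

$$\mathcal G^2=\frac{\alpha^2}{32r}\,\mathrm{res}_{\tilde J}^2 . \tag{4}$$

The positive and negative parts of $w_t$ each have mean at most $\eta$, so $|\sigma_t|\le\eta$. Hence $\|z\|^2\le r$ and $|z_j|\le r$.

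**Lemma 4.** *For admissible vectors, every feasible $(x,y)$ with $\sigma_r=0$ has $\mathrm{res}_J>\xi/\sqrt r$.*

### C.2 Proof of Theorem 3

Treat the output as query number $r$. After seeing query $t$, choose two vectors.

- Choose $w_t$ with mean zero and orthogonal to block $t$ of both columns of $U$ in queries $1,\dots,t$.
- Choose $a_t$ orthogonal to $a_1,\dots,a_{t-1}$ and to the free part of both columns of $V$ in those queries.

At the end, choose $a_{r+1}$ in the same way, using all $r$ queries.

Each choice imposes at most $3r$ homogeneous linear equations on a box containing zero. Take a vertex of the resulting polytope. At most $3r$ of its coordinates, a fraction $\eta/5$, lie strictly between their bounds.

For $a_t$, the vertex has squared norm at least $1/2$, and we scale it down to exactly $1/2$. For $w_t$, mean zero forces a fraction at least $\eta/(1+\eta)$ of the entries to exceed $-\eta$. Thus a fraction at least $\eta/(1+\eta)-\eta/5\ge3\eta/4$ equal 1. The vectors are admissible.

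The reply to query $q$ depends on the ratings only through $XV$ and $X^\top U$. For $t\ge q$, the block $w_t(a_t+a_{t+1})^\top$ contributes zero to both products. The reply is therefore determined by vectors already chosen, and all replies agree with the final matrix. The choice of $w_r$ gives $\sigma_r=0$ at the output.

Start from $x=0$, $y=0$, where $\tilde J=0$. On the feasible set, $\tilde J\ge-\|z\|^2/(2r)\ge-1/2$. By (3), the initial gap is at most $D=\alpha^2/(16\sqrt r)$.

The gradient of $\tilde J-J$ has norm at most $10r^{3/2}\alpha^2\le\xi/(2\sqrt r)$. Lemma 4 and (4) now give

$$\mathcal G(\widehat W)^2\ge\frac{\alpha^2}{32r}\cdot\frac{\xi^2}{4r}=\frac{\xi^2}8\cdot\frac D{r^{3/2}} .$$

Since $r\le2T$, the theorem follows. □

### C.3 Proof of Lemma 4

Suppose $\mathrm{res}_J\le\xi/\sqrt r$. The gradient in $y$ is $y-z/\sqrt r$. Since $z/\sqrt r$ lies in the box for $y$, the normal cone cancels none of this gradient. Thus $\|y-z/\sqrt r\|\le\xi/\sqrt r$.

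The gradient in $x$ has entries $\eta/8-w_{t,i}h_t$, where $h_t=\sqrt r\langle a_t+a_{t+1},y\rangle$. Because $\|a_t+a_{t+1}\|=1$,

$$\big|h_t-\tfrac12(\sigma_{t-1}+2\sigma_t+\sigma_{t+1})\big|\le\xi,\qquad\text{and so}\qquad|h_t|\le3\eta .$$

Call a free user *bad* if its residual entry has magnitude at least $\eta/16$. The mean squared residual in each block is at most $\xi^2$. Hence bad users form at most a fraction $(16\xi/\eta)^2\le\eta/4$ of each block.

If $w_{t,i}<0$, the gradient entry is at least $\eta/8-3\eta^2\ge\eta/16$. Such a user has $x_{t,i}=0$ unless it is bad. Therefore $\sigma_t\ge-\eta^2/4$ for all $t$.

Now suppose $\sigma_{t-1}\ge\eta/2$, which holds for $t=1$. Then

$$h_t\ge\eta/4-3\eta^2/8-\xi\ge3\eta/16 .$$

A user with $w_{t,i}=1$ thus has gradient entry at most $-\eta/16$, and has $x_{t,i}=1$ unless it is bad.

So $w_{t,i}x_{t,i}\ge\mathbf 1[w_{t,i}=1]$ for every user who is not bad, and a bad user violates this by at most 1. It follows that $\sigma_t\ge3\eta/4-\eta/4=\eta/2$. Induction gives $\sigma_r\ge\eta/2$, a contradiction. □

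## D PROOFS OF HFL CONVERGENCE

### D.1 Preliminaries

The condition on $T$ ensures $\alpha\le\gamma\le1$. We apply Lemma 1 to the loss $\tau\mathcal L$, whose residual is $\tau\mathcal G$.

Every distribution $\pi$ on $\mathcal X$ has relative entropy at most $H$ with respect to the uniform distribution. If $\nu^+$ is $\nu$ tilted by $q$ and $|q|\le1$, then $e^q\le1+q+q^2$ gives

$$\mathrm{KL}(\pi\|\nu)-\mathrm{KL}(\pi\|\nu^+)=\mathbb E_\pi q-\ln\mathbb E_\nu e^q\ge\mathbb E_\pi q-\mathbb E_\nu q-\mathbb E_\nu q^2. \tag{5}$$

**Lemma 5.** *After Stage 1, the gap of $\tau\mathcal L$ is at most $24\alpha\theta/m$.*

**Lemma 6.** *Every accepted iteration satisfies (1) for $\tau\mathcal L$. Every rejection decreases $\mathrm{KL}(\mu\|\nu)$ by at least $\gamma^2/6144$.*

### D.2 Proofs of Theorem 4 and Corollary 1

The two stages use at most $3K\le T$ synchronizations. By Lemma 6, there are at most $6144H/\gamma^2\le K/2$ rejections. After an acceptance, users replace $u'_x$ by exact minimizers for the new $V$, which cannot raise the loss. Lemmas 1 and 5 therefore give

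$$\tau^2\,\mathbb E\,\mathcal G^2=O\Big(\frac{\alpha^2\theta}{mK}+\frac1{mT^2}\Big)=O\Big(\frac{\theta H}{mT^2}\Big),$$

$$\tau(\mathcal L-\mathcal L^*)\le\frac{24\alpha\theta}m+\frac{K\zeta^2}\kappa=O\Big(\frac\theta m\sqrt{H/T}\Big).$$

Substituting $\theta/m=\chi\tau$ proves Theorem 4. For Corollary 1, apply Lemma 1 with $\zeta=0$ and initial gap $\tau D$.

Finally, rounding each rating by at most $1/T$ changes $\mathcal L$ by at most $4/T$ on $\mathcal W$. It changes $A_1$ in (2) by at most $2/(T\sqrt\tau)$ in Frobenius norm, and hence changes $\mathcal G$ by at most $3/(T\sqrt\tau)$. Both errors are absorbed by the bounds of Theorem 4. □

### D.3 Proof of Lemma 5

Fix a party, and let $d_t=\max_V|\mathbb E_{\mu_k}f_x(V)-\mathbb E_{\nu_k}f_x(V)|$ at its $t$-th selection. By (5), that step decreases $\mathrm{KL}(\mu_k\|\nu_k)$ by at least $\alpha(d_t-\alpha)-\alpha^2$. Summing gives

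$$\frac1K\sum_td_t\le\frac H{\alpha K}+2\alpha=3\alpha .$$

Thus $\bar\nu_k$ has error at most $3\alpha$ at every $V$, and so does the weighted mixture over parties. The server's starting point minimizes $\mathbb E_\mu f_x(V)$ to within $6\alpha$. The lemma follows because $\min_U\tau\mathcal L(U,V)=\frac{4\theta}m\mathbb E_\mu f_x(V)$. □

### D.4 Proof of Lemma 6

*Bounds for one row.* Row $j$ of $g_x(u,V)$ is $2(\langle u,v_j\rangle-x_j)u$ if $x_j$ is observed, and zero otherwise. On the feasible set, therefore,

$$|g_x|\le4,\qquad|g_x(u,V)-g_x(u',Z)|\le6\big(\|u-u'\|+|V-Z|\big). \tag{6}$$

Write $d=|Z-V|\le\rho$. We have

$$\kappa e_x^2\le\ell_x(u_x,Z)-\ell_x(u'_x,Z)\le6de_x. \tag{7}$$

The left inequality follows from the $\kappa$-strong convexity of the problem defining $\Phi_x(Z)$. For the right one, the same difference is nonpositive at $V$, and by (6) it is $6e_x$-Lipschitz in the item embeddings. In particular, $\gamma e_x\le d$.

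Since $\Phi_x(V)=\ell_x(u_x,V)$, we can write

$$B_x(Z)=\big[\ell_x(u_x,Z)-\ell_x(u_x,V)-\langle g_x(u_x,V),Z-V\rangle\big]-\big[\ell_x(u_x,Z)-\Phi_x(Z)\big].$$

By (6), the first bracket has magnitude at most $3d^2$. By (7), the second lies in $[0,6de_x]$. Hence $|B_x(Z)|\le6d(d+e_x)$.

The minimizer $u'_x$ is unique, so Danskin's theorem gives $\nabla\Phi_x(Z)=g_x(u'_x,Z)$. By (6), $|\nabla B_x(Z)|\le6(d+e_x)$.

Each of the three components of $Q_x$ thus has norm at most $(d+e_x)/\rho$. Using $e_x\le d/\gamma$ and the definition of $\rho$, we obtain

$$\|Q_x\|\le4/\gamma\quad\text{for all }x\in\mathcal X,\qquad\mathbb E_\nu\|Q_x\|^2\le6. \tag{8}$$

*Acceptance.* The test and the tolerance give $\|\mathbb E_\mu Q_x-\mathbb E_\nu Q_x\|\le\gamma/8$. So the means of $e_x^2$, $B_x$ and $\nabla B_x$ under $\mu$ and $\nu$ differ by at most $\rho^2/8$, $\kappa\rho^2/8$ and $\kappa\rho/8$, respectively. This also holds when $\rho=0$, since all three quantities then vanish.

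The change in $\tau\mathcal L$ from the state to the candidate is

$$\langle g,Z-V\rangle+\mathbb E_\mu B_x-\frac\kappa2\mathbb E_\mu e_x^2\le\psi(Z)-\frac\kappa2\rho^2+\frac\kappa8\rho^2+\frac\kappa{16}\rho^2+\zeta\rho .$$

Since $\psi(Z)\le\psi(V)=0$, the first part of (1) follows.

At the candidate, the item gradient is $g+\mathbb E_\mu\nabla B_x(Z)$. It differs from $\nabla\psi(Z)$ by at most $\zeta+\kappa\rho/8+\kappa\rho$, and $\psi$ has zero residual at $Z$. By the optimality condition for $u'_x$, the user residual is at most $\kappa(\mathbb E_\mu e_x^2)^{1/2}\le\sqrt{9/8}\,\kappa\rho$. The total is at most $3\kappa\rho+\zeta$.

*Rejection.* Here $\mathbb E_\mu\langle w,Q_x\rangle-\mathbb E_\nu\langle w,Q_x\rangle\ge\gamma/16$. By (8), the tilting function has magnitude at most 1. By (5), the relative entropy decreases by at least

$$\frac\gamma{192}\cdot\frac\gamma{16}-6\Big(\frac\gamma{192}\Big)^2=\frac{\gamma^2}{6144}.\qquad\square$$

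## E PRIVACY PROOF

*Proof of Theorem 5.* Take $\epsilon_0$ from Proposition 2, and let $n_*=\min_kn_k$. The hypothesis reads

$$n_*\epsilon_0\ge(C/3)\,mp\,T\ln(T/\varphi).$$

The algorithm does not use $\tau$, and all its parameters are public.

*Stage 1.* Each item's constraint set has an $\alpha/4$-net of size at most $(9/\alpha)^p$. Each party selects $(V,\sigma)$ by the exponential mechanism over the product of these nets and the two signs. Given the earlier messages, the score has sensitivity $1/n_k$.

Moving every item embedding by at most $\alpha/4$ changes each $f_x$ by at most $\alpha/4$. Restricting to the net therefore loses at most $\alpha/2$ in the score. Except with probability $\varphi/(2sT)$, the mechanism loses a further amount of at most

$$\frac2{n_k\epsilon_0}\Big(mp\ln\frac9\alpha+\ln\frac{4sT}\varphi\Big).$$

To avoid the dependence on $s$ in this union bound, we control the weighted average of the selection losses instead. Let $\omega_{k,t}$ be the loss relative to the best net point, and let $N\le2(9/\alpha)^{mp}$ be the number of options. By Proposition 2,

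$$\Pr\Big[\tfrac12n_*\epsilon_0\,\omega_{k,t}>\ln N+a\Big]\le e^{-a}\qquad(a\ge0).$$

Integrating this tail gives $\mathbb E\exp(n_*\epsilon_0\omega_{k,t}/4)\le2\sqrt N$. By convexity, the same bound holds for

$$\bar\omega=\sum_k\frac{n_k}n\cdot\frac1K\sum_t\omega_{k,t}.$$

By Markov's inequality, with probability at least $1-\varphi/2$,

$$\bar\omega\le\frac4{n_*\epsilon_0}\ln\frac{4\sqrt N}\varphi\le\frac\alpha2 .$$

The last step uses $\alpha\ge T^{-1/2}$ and a large enough $C$.

In the proof of Lemma 5, the error of $\bar\nu_k$ is now at most $2\alpha+\alpha/2+\frac1K\sum_t\omega_{k,t}$. The weighted mixture thus has error at most $5\alpha/2+\bar\omega\le3\alpha$, and the conclusion of Lemma 5 still holds.

*Stage 2.* By (6) and (8), a party's sums of $g_x$ and $Q_x$ have sensitivities $8$ and $8/\gamma$. Each party adds the Gaussian noise of Proposition 2, in orthonormal coordinates. After summing and dividing by $n\ge sn_*$, the standard deviations are at most $8/(n_*\epsilon_0)$ and $8/(\gamma n_*\epsilon_0)$.

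A standard Gaussian vector in at most $mp+2$ dimensions has norm at most $\sqrt{mp+2}+\sqrt{2\ln(2T/\varphi)}$, except with probability $\varphi/(2T)$. For large $C$, with probability at least $1-\varphi/2$, every error in $\tilde g$ is therefore at most $\zeta$. On the same event, every error in $\tilde Q$ is at most $1/(\gamma T)\le\gamma/32$.

Each party makes at most $T$ releases, so Proposition 2 gives the privacy claim. With probability at least $1-\varphi$, the conclusions of Lemmas 5 and 6 both hold, and Appendix D.2 gives the bounds of Theorem 4. □
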